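# Recovering Causal Effects under Confounding When Selection Depends on Every Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the effect of a continuous treatment $X$ on an outcome $Y$ when the data are both confounded and selected. Regression-based corrections need proxies that separate $Y$ from the selection indicator, and an unbiased external sample. We show that both can be dropped if every noise density has a break, such as a jump or a kink, and the selection probability is smooth. Selection may depend on the treatment, the outcome, all covariates and all hidden variables. The noise laws and the selection mechanism are unknown. For linear models with $\ell$ hidden variables, breaks of order $\alpha$ and an $s$-Hölder selection probability, put $\nu=(\ell+1)\alpha$. If $s>\nu-1$, the selected distribution determines the mixing matrix to the same extent as unbiased data do. This threshold cannot be lowered. For $\nu\ge2$, the minimax rate for the effect is $n^{-(s+2-\nu)/(2s+1)}$, whatever the number of covariates. Knowing the population law of treatment and covariates improves neither the threshold nor the rate. We also recover dose–response curves under unknown non-linear mechanisms.

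**Keywords:** Causal Inference, Selection Bias, Hidden Confounding, Minimax Estimation

## 1 Introduction

Selection bias is hardest to correct when the outcome helps decide who enters the sample. Take a lender who wants the effect of income $X$ on default losses $Y$, and who sees losses only for approved loans ($S=1$). Hafer and Marx (2026) solve this problem by two-step regression (TSR). They assume covariates $Z$ with $Y\perp\!\!\!\perp S\mid X,Z$, a condition called PMAR. They also need a back-door set and an unbiased sample of $(X,Z)$. If loan officers act on unrecorded signs of default risk, PMAR fails. Hafer and Marx name the proxies and the external data as the main limitations of their method, and leave non-Gaussian errors to future work.

We show that these three issues are connected. Selection multiplies the population density by an unknown function. This distorts means, covariances and independences. But multiplication by a smooth positive function cannot move the places where a density fails to be smooth. In a linear causal model these places are hyperplanes, which we call *creases*, and their positions encode the causal effects. Hidden confounders make the creases fainter, so that rough selection can imitate them. We determine when this happens.

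Our contributions are as follows.

- Under sufficiently smooth selection on all variables, the selected distribution determines the mixing matrix and hence the causal effect (Theorem 1, Corollary 1).
- The smoothness threshold is sharp, even with external data (Theorem 2).
- We construct an estimator that regresses on the position of a crease (Theorem 3), and derive the minimax rate for the effect, without logarithmic loss (Theorem 4). Its exponent tends to $1/2$ as selection becomes smoother.
- With unknown non-linear mechanisms and additive hidden confounding, we recover a dose–response curve (Theorem 5).

## 2 Related Work

Graphical criteria for recoverability, with or without external data, are due to Bareinboim et al. (2014) and Correa et al. (2019), among others. Boeken et al. (2023) and Hafer and Marx (2026) derive regression estimators from such conditions. These criteria rely on missing edges into $S$, and give nothing when every variable is a parent of $S$.

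Other approaches restrict distributions. Classical examples are the normal selection model (Heckman, 1979), identification at infinity (Chamberlain, 1986), and variables excluded from the selection mechanism (D'Haultfœuille, 2010). Zhang et al. (2016) treat additive-noise models with selection on the outcome alone. Dai et al. (2025) derive rank constraints for linear Gaussian models under linear selection. Qiu et al. (2026) allow selection on all observed variables. They exclude hidden confounding, and their distributional results concern specified families such as Gaussian, Laplace and Pareto laws.

Without selection, non-Gaussian noise determines the mixing matrix up to order and scale of its columns (Eriksson and Koivunen, 2004). Hoyer et al. (2008), Salehkaleybar et al. (2020) and Tramontano et al. (2024) work out which causal effects this identifies. Our step from the mixing matrix to the effect is theirs. Their starting point is independence of the noise terms, which selection destroys.

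Closest in spirit are results that replace independence by geometry. Cruces (2010) separates dependent sources through their support. Barin-Pacela et al. (2024) recover quantized latent factors from discontinuities of a density. Both use invertible mixing, whereas hidden confounding gives more sources than observed variables. The count of derivatives in our Lemma 1 is familiar from box splines (de Boor et al., 1993). Our estimator borrows one-sided kernels and zero-crossing refinement from change-point analysis (Müller, 1992; Goldenshluger et al., 2006), where rates of the same form occur in one dimension. To our knowledge, recovery under hidden confounding and smooth selection on all variables is new, as are its threshold and rate.

## 3 Recoverability and Identifiability

We first fix the model, then explain the idea without confounding, and then treat the general case. Full proofs are in Appendix A.

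### 3.1 Preliminaries and Notation

We observe $V=(Z^+,X,Z^-,Y)\in\mathbb R^p$. Here $X$ and $Y$ are scalar, and $Y$ is not an ancestor of $X$. As in Hafer and Marx (2026), the covariates are split into non-descendants $Z^+$ and descendants $Z^-$ of $X$. Nothing else about the acyclic graph is known. There are also $\ell$ hidden variables.

Each variable is an affine function of its parents plus its own noise. The $m=p+\ell$ noise terms are independent, with densities $f_j$ and finite means. Solving the equations gives
$$V=\mu+A\varepsilon ,$$
where the *mixing matrix* $A=(a_1,\dots,a_m)$ has rank $p$. Column $a_j$ lists the total effects of variable $j$ on $V$. We take all columns to be nonzero, since noise with no effect on $V$ can be averaged into the selection mechanism. The column of $X$ has entries $0,1,\tau$ in the rows $Z^+,X,Y$, and
$$E[Y\mid do(X=x)]=E[Y]+\tau\,(x-E[X]).$$

For $s>0$, a function is $C^s$ if its derivatives up to order $k=\lceil s\rceil-1$ are bounded, and those of order $k$ are Hölder with exponent $s-k$.

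**Assumption 1 (Noise).** For each $j$ there is a finite nonempty set $C_j$ of *breaks* such that $f_j$ is $C^s$ on each interval of $\mathbb R\setminus C_j$. At each break, $f_j$ or one of its derivatives jumps.

A break has *order* $\alpha$ if the first derivative to jump is the $(\alpha-1)$-th. Let $\alpha_j$ be the largest order in $C_j$. Uniform, exponential and Pareto densities have order 1. Laplace and triangular densities have order 2. Mixing in a smooth density does not change the order.

We shift each $\varepsilon_j$ so that $\max C_j=-\min C_j$. If all noise laws are symmetric, then $\mu=E[V]$. The points $\mu+Ac$ with $c\in C:=\prod_jC_j$ are the *corners*.

**Assumption 2 (Selection).** There are a known open set $\Omega\subseteq\mathbb R^p$ containing the corners, and a nonnegative $w\in C^s(\mathbb R^m)$ that is positive on $C$, such that
$$P(S=1\mid\varepsilon=e)=w(e)\quad\text{whenever }\mu+Ae\in\Omega .$$

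***Remark:*** *The noise vector is an invertible affine function of all observed and hidden variables. So Assumption 2 covers, for every $s$, logistic or probit selection on any linear combination of them. Outside $\Omega$, selection is unrestricted and may include hard thresholds. If each density has one break, $\Omega$ can be any neighbourhood of $\mu$.*

A quantity is *recoverable* in a class of models if it is determined by $P(V\mid S=1)$ within that class.

### 3.2 Recovery without Confounding

Let $Y=\tau X+\varepsilon_Y$ with Laplace noise. The selected density is proportional to
$$f_X(x)\,e^{-|y-\tau x|}\,P(S=1\mid x,y).$$
If the last factor is smooth and positive, the derivative in $y$ jumps exactly on the line $y=\tau x$. The conditional mean is biased, but this line is not.

The break is essential. Suppose $\varepsilon_Y$ has a smooth positive density $f$, such as the Gaussian. Let the selection probability be smooth, compactly supported and at most $1/2$. For small $\delta$, replace $\tau$ by $\tau+\delta$ and multiply the selection probability by $f(y-\tau x)/f(y-\tau x-\delta x)$. Neither $P(X,Y,S=1)$ nor $P(X)$ changes. So for Gaussian noise, smooth selection alone cannot replace PMAR.

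### 3.3 Recovery under Selection Bias and Confounding

**Definition 1.** A *facet* is a $(p-1)$-dimensional subspace $F$ spanned by columns of $A$. A *crease* is a translate of a facet through a corner. The *order of the model* is
$$\nu=\max_{F\text{ facet}}\ \sum_{j:\,a_j\notin F}\alpha_j .$$

A facet contains at least $p-1$ columns, so $\nu\le(\ell+1)\max_j\alpha_j$. This bound does not involve $p$.

**Theorem 1.** *Among models satisfying Assumptions 1 and 2 with $s>\nu-1$, the selected density on $\Omega$, even up to a constant factor, determines $\mu$ and the set of lines $\{\mathbb Ra_1,\dots,\mathbb Ra_m\}$. Among such models without parallel columns, it also determines the sets $a_jC_j$, and hence all creases.*

***Proof Sketch:*** *The selected density is smooth away from the creases. Across the outermost crease parallel to a facet, one of its derivatives jumps. The size of the jump, as a function on the crease, is the selected density of a model in one dimension less. Its columns are those lying in the facet. Induction on the dimension recovers the columns.*

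No more can be expected about the columns, because permuting and rescaling them together with the noise terms leaves even the unbiased law unchanged. To single out the column of $X$, we use the following condition.

**Assumption 3 (Confounders).** Every hidden variable with a directed path to $X$, and a directed path to $Y$ that avoids $X$, has a nonzero total effect on some variable in $Z^+$.

Barring cancellation of paths, this holds whenever $Z^+$ is a back-door set. It is much weaker. One covariate can serve for all confounders, and it need not block any path.

**Corollary 1.** *Under Assumptions 1–3 with $s>\nu-1$, the effect $\tau$ is recoverable. If the noise laws are symmetric, so is $E[Y\mid do(X=x)]=\mu_Y+\tau(x-\mu_X)$.*

**Theorem 2.** *Let $p\ge3$, $\ell\ge0$ and $\alpha\ge1$, and let $\Omega$ be bounded. If $0<s\le(\ell+1)\alpha-1$, there are two models satisfying Assumptions 1–3, with $\ell$ hidden variables and all breaks of order $\alpha$, that have the same $P(V,S=1)$ and the same $P(X,Z)$ but different $\tau$.*

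In the worst case, each hidden confounder therefore costs exactly $\alpha$ derivatives of the selection probability.

## 4 A Crease Regression Estimator

We first estimate one crease, written as a regression surface $y=\beta\cdot\varphi(\xi)$ with a known feature map $\varphi$.

**Assumption 4 (One crease).** The pairs $(\xi_i,Y_i)$, $i\le n$, are i.i.d. On a known set $B\times I$, with $I$ an interval, their law is $q(\xi,y)\,\lambda(d\xi)\,dy$, where
$$q=q_0+\mathbf 1\{y>\beta\cdot\varphi(\xi)\}\,q_1 .$$
For a constant $L$ and an integer $1\le\nu_0<s+1$:

1. $\lambda$ is a finite nonzero measure on $B$, $|\varphi|\le L$ on $B$, and $\lambda\{b\cdot\varphi=0\}=0$ for all $b\ne0$.
2. $\beta$ lies in the set $\mathcal B$ of all $b$ with $|b|\le L$ and $\operatorname{dist}(b\cdot\varphi(\xi),\mathbb R\setminus I)\ge1/L$ for all $\xi\in B$.
3. $q_0(\xi,\cdot)$ and $q_1(\xi,\cdot)$ have $C^s(I)$ norm at most $L$.
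4. On the surface, $\partial_y^kq_1=0$ for $k<\nu_0-1$. The derivative $a(\xi):=\partial_y^{\nu_0-1}q_1$ has constant sign there, and $|a|\ge1/L$.

For an integer $0\le k<s$, let $K_k$ be a bounded kernel supported on $1\le|t|\le2$ with
$$\int_{t>0}t^iK_k(t)\,dt=-\int_{t<0}t^iK_k(t)\,dt=k!\,\mathbf 1\{i=k\}\qquad\text{for integers }0\le i<s .$$
A suitable polynomial on each of the two intervals will do. Let $D_k(b,\psi,h)$ be the sample average of
$$\mathbf 1\{\xi_i\in B\}\,\psi(\xi_i)\,h^{-k-1}K_k\!\left(\frac{Y_i-b\cdot\varphi(\xi_i)}{h}\right).$$
It measures the mismatch between the $k$-th derivatives of $q$ extrapolated from the two sides of a trial surface.

Split the sample into $1+\lceil s-\nu_0+1\rceil$ equal parts. **Crease regression** has two steps.

1. **Scan.** Put $h_0=(\log^2n/n)^{1/(2\nu_0-1)}$. On the first part, maximize $|D_{\nu_0-1}(b,1,h_0)|$ over a minimal $(h_0/L)$-net in $\mathcal B$. If $\nu_0=1$, stop.
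2. **Regress.** Put $h=n^{-1/(2s+1)}$. On each remaining part in turn, update
$$b\ \leftarrow\ b-D_{\nu_0-1}(b,\varphi\varphi^\top,h)^{-1}\,D_{\nu_0-2}(b,\varphi,h),$$
leaving $b$ unchanged if the matrix is singular.

Write $r_n(\nu)=n^{-(s+2-\nu)/(2s+1)}$.

**Theorem 3.** *Under Assumption 4, the output satisfies $|\hat\beta-\beta|=O_P(r_n(\nu_0))$. For fixed $\lambda,\varphi$ and $L$, the bound is uniform in $q$ and $\beta$.*

**Use in TSR.** Let $Y=\beta\cdot\varphi(X,Z)+\varepsilon_Y$, with $\varepsilon_Y$ independent of $\xi=(X,Z)$. Suppose $\varepsilon_Y$ has mean zero and a single break, at zero, of order $\alpha<s+1$. Let $\lambda$ be the population law of $\xi$ on a set $B$ satisfying item 1. Assumption 4 then holds with $\nu_0=\alpha$ if $P(S=1\mid\xi,y)$ is uniformly $C^s$ in $y$ and bounded away from zero on the surface. Crease regression thus estimates $E[Y\mid X,Z]$, the first step of TSR, without PMAR. Here only the outcome noise needs a break.

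### 4.1 Analysis of the Minimax Rate

Fix $p$, the split of the covariates, a bounded $\Omega$ and $L\ge1$. Let $\mathcal M(s,\nu,L)$ contain the models of order at most $\nu$ that satisfy Assumptions 1–3, have no parallel columns, and obey these bounds:

- The following are at most $L$: the number $m$, the number of breaks, the absolute entries of $A$, the $C^s$ norms of $w$ and of the pieces of $f_j$, and $\sup_x(1+x^2)f_j(x)$.
- The following are at least $1/L$ in absolute value: the nonzero $p\times p$ minors of $A$, the gaps between breaks, the first nonzero jump at each break, the values of $w$ on $C$, the probability $P(S=1)$, the distance from the corners to $\partial\Omega$, and the effects required in Assumption 3.

**Theorem 4.** *Let $s>\nu-1$, and suppose we observe $n$ independent draws from $P(V\mid S=1)$.*

*(i) There is an estimator with*
$$\lim_{t\to\infty}\limsup_{n\to\infty}\ \sup_{\mathcal M(s,\nu,L)}P\big(|\hat\tau-\tau|+|\hat\mu-\mu|>t\,r_n(\nu)\big)=0 .$$

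*(ii) Let $p\ge3$ and $\nu=(\ell+1)\alpha\ge2$, and let $L$ be large enough. For some $c>0$,*
$$\liminf_{n\to\infty}\ \inf_{\hat\tau}\ \sup_{\mathcal M(s,\nu,L)}P\big(|\hat\tau-\tau|\ge c\,r_n(\nu)\big)\ge\tfrac14 .$$
*This holds already for models with $\ell$ hidden variables and breaks of order $\alpha$. It holds even if the estimator is given $P(X,Z)$, the graph and the noise densities.*

***Proof Sketch:*** *A coarse fit finds boxes that each meet one crease. Crease regression estimates these creases, and their intersections give $\tau$ and $\mu$. For the lower bound, we change $\tau$ and compensate by a selection function that is a smoothed density ratio.*

### 4.2 Non-linear Mechanisms

Smooth changes of coordinates bend creases but do not remove them. Consider
$$V_i=h_i(\text{observed parents of }V_i)+\textstyle\sum_{k\le\ell}\Gamma_{ik}U_k+\varepsilon_i,\tag{1}$$
with unknown $C^\infty$ functions $h_i$ and exogenous hidden variables $U_k=\varepsilon_{p+k}$. Let $\nu$ be the order computed from $A=(I,\Gamma)$. Read Assumption 3 as requiring a nonzero loading $\Gamma_{ik}$ on some variable in $Z^+$. Let $m_0(x)$ be the value of $Y$ under $do(X=x)$ when all noise terms are zero.

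**Theorem 5.** *In model (1), let Assumptions 1 and 3 hold with $s>\nu-1$. Let each $f_j$ have a single break, at zero, and be bounded away from zero on compact sets. Suppose $P(S=1\mid\varepsilon)=\rho(V)w(\varepsilon)$ with positive functions $\rho\in C^\infty$ and $w\in C^s$. Then the function $m_0$ is recoverable.*

If treatment effects are the same for all units, then
$$E[Y\mid do(X=x)]-E[Y\mid do(X=x')]=m_0(x)-m_0(x').$$
The dose–response curve is then recovered up to a constant, with no choice of basis functions.

## 5 Examples

Theorems 1, 2 and 4 give the following worst-case values.

| Breaks | Hidden variables | Recovery guaranteed iff | Minimax rate |
|---|---|---|---|
| kinks ($\alpha=2$) | 0 | $s>1$ | $n^{-s/(2s+1)}$ |
| kinks | 1 | $s>3$ | $n^{-(s-2)/(2s+1)}$ |
| jumps ($\alpha=1$) | 1 | $s>1$ | $n^{-s/(2s+1)}$ |
| jumps | 2 | $s>2$ | $n^{-(s-1)/(2s+1)}$ |

Hafer and Marx (2026, Section 5.3) study the equations
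$$Z^+=2U+\varepsilon_1,\quad X=Z^++\varepsilon_2,\quad Z^-=X+2U+2\varepsilon_3,\quad Y=\tfrac12X^2+2Z^-+2U+3\varepsilon_4 .$$
Give all five noise terms Laplace laws, so that $\nu=4$. Let selection depend on every variable, including $Y$ and $U$, as in Theorem 5 with $s>3$. Then $E[Y\mid do(X=x)]=m_0(x)=x^2/2+2x$ is recovered from the selected distribution alone. This remains true after adding an edge $U\to X$, when no back-door set exists.

## 6 Conclusion

When noise densities have breaks, smoothness of the selection mechanism can replace both PMAR and external data. We found how much smoothness is needed under hidden confounding, and how accurately the effect can then be estimated.

**Limitations and Future Work:** The breaks are a substantive assumption, and adding Gaussian measurement error removes them. The threshold and rate are sharp in the worst case over graphs, and particular graphs may permit more. The coarse fit in Theorem 4(i) is a finite search that is not computationally efficient. We report no simulations, and we give no rate for Theorem 5. Adaptation to unknown $s$ and a practical algorithm for many variables remain open.

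## Appendix A: Theoretical Details

### A.1 The Selected Density near a Crease

In the proofs, a *model* is a tuple $\vartheta=(\mu,A,(f_j),w)$ as in Section 3.1. We do not need $w\le1$, or that $A$ comes from a graph. Let $g=g_\vartheta$ be the density of the image of $w(e)\prod_jf_j(e_j)\,de$ under $e\mapsto\mu+Ae$. On $\Omega$, the selected density is $g/P(S=1)$.

Let $\theta$ be a unit normal of a facet $F$. Put $b_j=\theta\cdot a_j$ and $J=\{j:b_j\ne0\}$. For $j\in J$, let $c_j^*$ maximize $b_jc$ over $C_j$, and let $\alpha_j^*$ be its order. Define
$$\mu_H=\mu+\sum_{j\in J}a_jc_j^*,\qquad H=\mu_H+F,\qquad \nu_H=\sum_{j\in J}\alpha_j^*\le\nu,\qquad u(v)=\theta\cdot(v-\mu_H).$$
We call $H$ the *outer crease* for $\theta$.

For $p\ge2$, the *submodel* on $H$ has centre $\mu_H$, the columns and densities with $j\notin J$, and weight $w(c_J^*,\cdot)$. Write $g_H$ for its density on $H$. Its corners are corners of $\vartheta$.

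If $F'$ is a facet of the submodel and $i\in J$, then $F'+\mathbb Ra_i$ is a facet of $\vartheta$ that meets $F$ exactly in $F'$. This has two consequences. The submodel has order at most $\nu$, and each of its creases lies in a crease of $\vartheta$ other than $H$.

**Lemma 1.** *Let $s>\nu-1$.*

*(a) The density $g$ is $C^s$ near every point that lies on no crease. If $w$ is jointly $C^s$ in an additional parameter, so is $g$.*

*(b) Let $p\ge2$ and let $H$ be an outer crease. There is $\kappa\ne0$ with the following property. Near every $v_0\in H$ that lies on no other crease,*
$$g=g_0+\mathbf 1\{u>0\}\,g_1,\qquad g_1(v)=u(v)^{\nu_H-1}\big(\kappa\,g_H(v_*)+o(1)\big)\ \text{ as }v\to v_*\in H,\tag{2}$$
*where $g_0$ and $g_1$ are $C^s$.*

*(c) Under the bounds of Section 4.1, the radius of this neighbourhood and the norms of $g_0,g_1$ are controlled by $p,s,L$ and the distance from $v_0$ to the other creases.*

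*Proof.* Using smooth cutoffs at a small scale $\eta$, write
$$f_j=f_{j,\circ}+\sum_{c\in C_j}f_{j,c}.$$
Here $f_{j,\circ}\in C^s(\mathbb R)$. The piece $f_{j,c}$ equals $f_j$ near $c$ and is supported within $\eta$ of $c$. Expand $\prod_jf_j$. Each term is indexed by a set $N$ and breaks $(c_j)_{j\in N}$, and has the factor $f_{j,\circ}$ for $j\notin N$. Let $E=\operatorname{span}\{a_j:j\notin N\}$.

Suppose $E=\mathbb R^p$. Choose a basis among these columns and solve $v=\mu+Ae$ for the corresponding $p$ coordinates. The contribution to $g(v)$ is an integral over the other coordinates. In it, $v$ enters affinely, and only through $w$ and $p$ factors in $C^s(\mathbb R)$. The other factors are integrable. So the contribution is $C^s$, jointly with any parameter of $w$.

Suppose $E\ne\mathbb R^p$. The contribution is supported within $O(\eta)$ of the affine space $\mu+\sum_{j\in N}a_jc_j+E$. This space is a crease if $\dim E=p-1$. Otherwise it lies in at least two distinct creases. For small $\eta$, the contribution vanishes near a given point on no crease. This proves (a).

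For (b), the same argument removes every term with $E\neq\mathbb R^p$ near $v_0$, unless its affine space is $H$. In that case $N\supseteq J$ and $\sum_{j\in J}b_jc_j$ is maximal, so $c_J=c_J^*$. Up to a $C^s$ function, $g$ therefore agrees near $v_0$ with the density $G$ obtained by replacing $f_j$ with $f_{j,c_j^*}$ for all $j\in J$.

Write $v=\mu_H+u\theta+v'$ with $v'\in F$. For $j\in J$, write $a_j=b_j(\theta+a_j')$ with $a_j'\in F$, and substitute $t_j=b_j(e_j-c_j^*)$. This turns $f_{j,c_j^*}(e_j)\,de_j$ into $\phi_j(t_j)\,dt_j$, where $\phi_j$ has a single break, at zero, of order $\alpha_j^*$.

Let $\psi(e_J,\cdot)$ be the density on $F$ of the image of $w(e_J,\cdot)\prod_{j\notin J}f_j$ under $(e_j)_{j\notin J}\mapsto\sum_{j\notin J}a_je_j$. Put
$$\Psi(t,v')=\psi\Big(e_J(t),\ v'-\sum_{j\in J}t_ja_j'\Big).$$
With $k=|J|$, integrating over any $k-1$ of the coordinates gives
$$G(u,v')=\int_{\sum t_j=u}\ \prod_{j\in J}\phi_j(t_j)\,\Psi(t,v').$$

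The point $v_0$ lies on no crease of the submodel. By (a), $\Psi$ is $C^s$ on a neighbourhood of $(0,v_0')$ that does not depend on $\eta$. Also $\Psi(0,v')=g_H(\mu_H+v')$. For small $\eta$, we may multiply $\Psi$ by a smooth cutoff in $t$ without changing $G$, so that it is $C^s$ for all $t$ and compactly supported in $t$.

Extend each half of $\phi_j$ across zero by its Taylor polynomial times a cutoff. This gives $\phi_j=\phi_j^-+\mathbf 1\{t>0\}\delta_j$ with $\phi_j^-,\delta_j\in C^s(\mathbb R)$ and
$$\delta_j(t)=t^{\alpha_j^*-1}(\kappa_j+o(1)),\qquad\kappa_j\ne0 .$$
Expand the product in $G$. A term containing some $\phi_j^-$ is $C^s$, as one sees by eliminating $t_j=u-\sum_{i\ne j}t_i$. The only other term is $\mathbf 1\{u>0\}g_1$, where
$$g_1(u,v')=u^{k-1}\int_\Delta\prod_{j\in J}\delta_j(u\sigma_j)\,\Psi(u\sigma,v')\,d\sigma$$
and $\Delta=\{\sigma\ge0:\sum_j\sigma_j=1\}$. This formula defines a $C^s$ function for both signs of $u$. It satisfies (2) with
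$$\kappa=\prod_j\kappa_j\int_\Delta\prod_j\sigma_j^{\alpha_j^*-1}d\sigma\ne0 .$$

For (c), the only denominators above are $\eta$, nonzero maximal minors, the $b_j$, and volumes of column bases of $F$. Such a volume times $|b_j|$ is the modulus of a nonzero maximal minor. Both factors are bounded above, so both are bounded below. The scale $\eta$ can be chosen from the stated quantities alone. ∎

By (2), the normal derivatives of $g$ of order below $\nu_H-1$ are continuous across $H$. The derivative of order $\nu_H-1<s$ jumps by $(\nu_H-1)!\,\kappa\,g_H$.

### A.2 Identification Proofs

**Proof of Theorem 1.** We use induction on $p$, for two models with $g\propto g'$ on $\Omega$.

For $p=1$ we need only the claims about lines and break sets. There is just one line. Without parallel columns there is one column $a$, and $g$ fails to be $C^s$ exactly on $\mu+aC_1$. Centring this set gives $aC_1$.

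Let $p\ge2$. Call a hyperplane *visible* if it has a nonempty relatively open subset in $\Omega$ near no point of which $g$ has a $C^s$ version. By Lemma 1(a), every visible hyperplane is a crease.

Conversely, every outer crease $H$ is visible. Choose $c\in C$ with $c_J=c_J^*$. Then $w(c)>0$, each $f_j$ has positive mass in every neighbourhood of $c_j$, and $\mu+Ac\in\Omega$. So $g_H$ has positive mass on $H\cap\Omega$. It is continuous off the other creases, hence positive on a relatively open set, where (2) shows a jump.

The two models have the same visible hyperplanes, and hence the same facets. They also have the same outer creases, since these are the visible hyperplanes with the largest offset in each direction. As $\max C_j=-\min C_j$, the hyperplane midway between the outer creases for $\theta$ and $-\theta$ contains $\mu$. The facet normals span $\mathbb R^p$, so $\mu$ is determined.

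Fix an outer crease $H$, and discard its intersections with the other creases of both models. On the rest of $H\cap\Omega$, the lowest-order normal derivative that jumps determines $\nu_H$. Its jump determines $g_H$ up to a constant. The two submodels thus satisfy the induction hypothesis on $H\cap\Omega$. So they have the same column lines and, without parallel columns, the same sets $a_jC_j$. Every column lies in some facet, which completes the proof. ∎

**Proof of Corollary 1.** Consider a column $a_j$ that vanishes on $Z^+$ but not on $X$. The column of $X$ is one such column. Variable $j$ is $X$ or an ancestor of $X$. It is not in $Z^+$, since its own entry would be 1. If it is hidden, Assumption 3 forces all its directed paths to $Y$ through $X$. In every case $a_{Yj}/a_{Xj}=\tau$. So the set of lines determines $\tau$. For symmetric noise, use $\mu=E[V]$. ∎

**Proof of Theorem 5.** Model (1) reads $V=\Phi(A\varepsilon)$, where $\Phi$ is a $C^\infty$ diffeomorphism with unit Jacobian determinant. Suppose two models have the same selected law, and put $\Xi=\Phi'^{-1}\circ\Phi$. Then
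$$g=\varrho\cdot(g'\circ\Xi)\quad\text{for a positive }\varrho\in C^\infty .\tag{3}$$
We show by induction on $p$ that a diffeomorphism satisfying (3) maps the column lines of one model onto those of the other. This is trivial for $p=1$.

Here the creases are the facets themselves, and every $g_H$ is bounded away from zero on compact sets. By Lemma 1, the closed set where $g$ is not locally $C^s$ is exactly the union of the facets. So $\Xi$ maps this union onto the corresponding one for $g'$.

For a facet $H$, the connected smooth hypersurface $\Xi(H)$ lies in a finite union of hyperplanes. On a dense subset, its tangent space is one of these hyperplanes. By continuity the tangent space is constant. Hence $\Xi(H)$ lies in one facet $H'$. The same argument for $\Xi^{-1}$ gives $\Xi(H)=H'$.

After a choice of sign, $u'\circ\Xi=\sigma u$ with $\sigma$ smooth and positive. Inserting (2) into (3) gives $\nu_H=\nu_{H'}$ and
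$$\kappa\,g_H=\kappa'\varrho\,\sigma^{\nu_H-1}\,(g'_{H'}\circ\Xi)\quad\text{a.e. on }H .$$
This is (3) for the submodels, which completes the induction.

The selected law therefore determines the set of curves $\Phi(\mathbb Ra_j)$. Along such a curve, $Z^+$ is constant while $X$ varies exactly if $a_j$ vanishes on $Z^+$ but not on $X$. As in Corollary 1, variable $j$ is then $X$, or reaches $Y$ only through $X$. So the projection of the curve to the $(X,Y)$ plane is the graph of $m_0$. ∎

### A.3 Upper Bounds

**Proof of Theorem 3.** Put $\Delta(\xi)=(b-\beta)\cdot\varphi(\xi)$. For a small bandwidth $h$, let
$$I_k(\xi)=\int h^{-k-1}K_k\Big(\frac{y-b\cdot\varphi(\xi)}h\Big)q(\xi,y)\,dy,$$
so that $E\,D_k=\int\psi I_k\,d\lambda$.

If $|\Delta|\le h$, the two halves of the kernel lie on opposite sides of the crease. If $|\Delta|\ge2h$, they lie on the same side. Taylor expansion gives
$$I_k=\partial_y^kq_1(\xi,b\cdot\varphi)+O(h^{s-k})\ \text{ if }|\Delta|\le h,\qquad I_k=O(h^{s-k})\ \text{ if }|\Delta|\ge2h.\tag{4}$$
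For $|\Delta|<2h$ we have $I_{\nu_0-1}=O(1)$, because $q_1=O(h^{\nu_0-1})$ on the support of the kernel. Each summand of $D_k$ is $O(h^{-k-1})$ and has variance $O(h^{-2k-1})$.

*Scan.* The net has polynomially many points, and $nh_0^{2\nu_0-1}=\log^2n$. By Bernstein's inequality, $D_{\nu_0-1}-E\,D_{\nu_0-1}=o_P(1)$ uniformly over the net. At the net point nearest to $\beta$, (4) gives $|E\,D_{\nu_0-1}|\ge\lambda(B)/L-o(1)$. At any net point $b\neq\beta$,
$$|E\,D_{\nu_0-1}|\le C\,\omega\big(2h_0/|b-\beta|\big)+o(1),\qquad\omega(t)=\sup_{|e|=1}\lambda\{|e\cdot\varphi|\le t\}.$$
Item 1 of Assumption 4 and compactness of the sphere give $\omega(t)\to0$ as $t\to0$. So the maximizer is within $O(h_0)$ of $\beta$ with probability tending to one. If $\nu_0=1$, then $h_0=o(r_n(1))$ and we are done.

*Regression.* Now $h=n^{-1/(2s+1)}$, and $h_0=o(h)$ because $\nu_0<s+1$. Condition on the earlier parts of the sample, and suppose $|b-\beta|\le h/L$. The standard deviation of $D_k$ is $O(h^{s-k})$.

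Put $\gamma=\min(1,s-\nu_0+1)$ and $M=\int\varphi\varphi^\top a\,d\lambda$. This matrix is definite, with uniformly bounded inverse. At $y=b\cdot\varphi$,
$$\partial_y^{\nu_0-1}q_1=a+O(|\Delta|^\gamma),\qquad\partial_y^{\nu_0-2}q_1=a\Delta+O(|\Delta|^{1+\gamma}).$$
With (4), this gives
$$D_{\nu_0-1}=M+O_P(h^\gamma),\qquad D_{\nu_0-2}=M(b-\beta)+O_P\big(h^\gamma|b-\beta|+h^{s-\nu_0+2}\big).$$
The updated error is therefore $O_P(h^\gamma|b-\beta|+h^{s-\nu_0+2})$. This is again $o_P(h)$, so the argument can be repeated. After $\lceil s-\nu_0+1\rceil$ updates, the error is $O_P(h^{s-\nu_0+2})=O_P(r_n(\nu_0))$. ∎

**Proof of Theorem 4(i).**

*A compact parameter set.* Replace $w$ by $w/P(S=1)$, so that $g_\vartheta$ is the selected density on $\Omega$. Let $\Theta$ consist of all tuples obeying the conditions of Section 4.1, with three changes. The norm of $w$ may be as large as $L^2$. The condition on $P(S=1)$ is dropped. The graph and Assumption 3 are replaced by their consequence:

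> (∗) A designated column has entries $0,1,\tau$ in the rows $Z^+,X,Y$. Every column has an entry of modulus at least $1/L$ on $Z^+$, or has $a_{Xj}=0$, or has $a_{Yj}=\tau a_{Xj}$.

By the Arzelà–Ascoli theorem, every sequence in $\Theta$ has a subsequence with the following properties. The number of columns, the numbers and orders of breaks, and the set of vanishing maximal minors are constant. The centres, matrices and breaks converge. The $f_j$ converge in $L^1$, and $w$ converges locally uniformly. All the conditions are closed, so the limit lies in $\Theta$.

For measures on $\Omega$, let $d$ be the largest difference in mass over axis-parallel boxes in $\Omega$. Along the subsequence, the image measures converge weakly to a limit with a density. Hence they converge in $d$. So $\Theta$ is compact in this pseudometric.

*A local estimator.* Fix $\vartheta_0\in\Theta$. Extend its designated column to a basis of columns. Omitting one basis vector at a time gives facets $F_1,\dots,F_p$, where $F_1\cap\dots\cap F_{p-1}$ is the designated line.

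On each of their outer creases $H$, choose $v_0\in\Omega$ on no other crease with $g_H(v_0)>0$. Choose a coordinate axis transversal to the facet, and write $H$ as the graph of an affine function of the other coordinates. Take a small box around $v_0$, flat enough that $H$ avoids its top and bottom. By Lemma 1, Assumption 4 holds on this box, with Lebesgue measure, affine features and $\nu_0=\nu_H$.

Run crease regression in each box. For each facet, average the coefficients of its two outer creases to obtain a middle hyperplane. Let $\hat\mu$ be the intersection of the $p$ middle hyperplanes. Let $\hat\tau$ be the ratio of the $Y$ and $X$ entries of the direction common to the first $p-1$. Near the coefficients of $\vartheta_0$, both are Lipschitz functions of the estimates.

*Local uniformity.* We claim that, for some $\rho_0>0$, this estimator has error $O_P(r_n(\nu))$ uniformly over $d(\vartheta,\vartheta_0)<2\rho_0$.

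Take any sequence with $d(\vartheta_k,\vartheta_0)\to0$, and pass to a subsequence converging to some $\vartheta'$. Then $g_{\vartheta'}=g_{\vartheta_0}$ on $\Omega$. By Theorem 1 and its proof, $\vartheta'$ has the same lines, creases and orders $\nu_H$ as $\vartheta_0$. For large $k$, each box therefore meets just one crease of $\vartheta_k$. It is an outer crease of order $\nu_H$, and it converges to $H$.

If the boxes were chosen small enough, Lemma 1(c) gives representations (2) for $\vartheta_k$ on them, with norms bounded in terms of $\vartheta_0$ and $L$. Along a further subsequence, these converge together with all derivatives of order below $s$. The limit represents $g_{\vartheta_0}$, so the jumps converge uniformly to those of $\vartheta_0$. Thus Assumption 4 eventually holds with constants that do not depend on the sequence.

Finally, the first $p-1$ facets of $\vartheta_k$ meet in a column whose $Z^+$ entries tend to zero and whose $X$ entry does not. By (∗), its ratio is $\tau(\vartheta_k)$ for large $k$. Since the sequence was arbitrary, all these properties hold on a $d$-neighbourhood of $\vartheta_0$. Theorem 3 and $\nu_H\le\nu$ prove the claim.

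*The coarse fit.* Cover $\Theta$ by finitely many balls, with centres $\vartheta_i$ and the corresponding radii $\rho_i$. Let $P_n$ be the empirical law. Use the local estimator whose index minimizes $d(P_n,\vartheta_i)/\rho_i$.

Boxes form a Vapnik–Chervonenkis class. So $d(P_n,\vartheta)<\min_i\rho_i/2$ with probability tending to one, uniformly in the true $\vartheta$. On this event, the chosen index satisfies $d(\vartheta,\vartheta_i)<2\rho_i$. A union bound over the finitely many local estimators finishes the proof. ∎

### A.4 Lower Bounds

Translate so that $0\in\Omega$, and take $\mu=0$. Choose any linear acyclic model on the observed variables in which $Z^+\ne\emptyset$, $X\to Y$, and $Y$ has no children. Add $\ell$ exogenous hidden variables, with a loading matrix all of whose square submatrices are invertible. A Cauchy matrix is an example. Then any $p$ columns of $A$ are linearly independent, and Assumption 3 holds.

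Give all noise terms the density proportional to $e^x$ for $x<0$, and for $x>0$ to
$$2e^{-x}\ \ \text{if }\alpha=1,\qquad e^{-x}\sum_{k=0}^{\alpha-2}\frac{(2x)^k}{k!}\ \ \text{if }\alpha\ge2 .$$
It has one break, of order $\alpha$. For $\alpha=2$ it is the Laplace density. The model has order $\nu=(\ell+1)\alpha$, which is at least 2 in both theorems. Let $\pi_0$ be the population density of $V$. It is bounded away from zero on compact sets.

**Lemma 2.** *There are finitely many hyperplanes such that $\pi_0$ agrees with a smooth function on $\mathbb R^p$ on each cell of their complement. Moreover, $\pi_0$ has $\nu-2$ derivatives, and those of order $\nu-2$ are locally Lipschitz.*

*Proof.* Consider bounded functions that, on each cell of some finite hyperplane arrangement, are finite sums of polynomials times exponentials of real linear forms. The density generated by $p$ columns is of this type.

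Adding a column $a$ replaces a density $\pi$ by $\int f(t)\pi(v-ta)\,dt$. The integrand changes its formula at finitely many values of $t$, each affine in $v$. Their order is constant on the cells of a finite arrangement. Between consecutive values, the integrand has an antiderivative of the same exponential-polynomial form. On the unbounded intervals only decaying exponentials occur, because the integral converges. So the type is preserved, which proves the first claim.

Integration by parts gives $|\hat f(u)|\le C(1+|u|)^{-\alpha}$. As any $p$ columns are independent, at least $\ell+1$ of the numbers $|a_j\cdot t|$ are at least $c|t|$. Hence
$$|t|^{\nu-2}|\hat\pi_0(t)|\le C(1+|t|)^{-2}\sum_{|N|=p-1}\ \prod_{j\in N}(1+|a_j\cdot t|)^{-1}.$$
Each summand is integrable, as one sees by taking its $p-1$ linear forms as coordinates. So $\pi_0$ has $\nu-2$ continuous derivatives. Those of order $\nu-2$ are also piecewise smooth, hence locally Lipschitz. ∎

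Add $\delta>0$ to the coefficient of $X$ in the equation for $Y$. This raises $\tau$ by $\delta$ and leaves $P(X,Z)$ unchanged. The density becomes $\pi_\delta(z,x,y)=\pi_0(z,x,y-\delta x)$. Put
$$R=\pi_0/\pi_\delta-1,$$
and fix a smooth, compactly supported $\chi:\mathbb R^p\to[0,1]$ that equals 1 on $\Omega$.

**Proof of Theorem 2.** Use the selection probability $\chi(V)/2$ in the first model and $\chi(V)(1+R(V))/2$ in the second. By Lemma 2, both lie in $C^{\nu-1}\subseteq C^s$. For small $\delta$, both take values in $[0,1]$. In each model, $P(V,S=1)$ has density $\chi\pi_0/2$. ∎

**Proof of Theorem 4(ii).** On a fixed compact neighbourhood of the support of $\chi$, Lemma 2 gives two bounds.

- All derivatives of $R$ up to order $\nu-2$ are $O(\delta)$.
- At distance more than $C\delta$ from the hyperplanes, the derivatives of order $\nu-1$ are also $O(\delta)$. This holds because $(z,x,y)$ and $(z,x,y-\delta x)$ then lie in the same cell.

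Let $K$ be a smooth, compactly supported kernel on $\mathbb R^p$ with integral 1 and vanishing moments of orders $1,\dots,\nu$. For small $h$, put
$$K_h=h^{-p}K(\cdot/h),\qquad R_h=K_h*R,\qquad\delta=h^{s+2-\nu}\le h .$$
Derivatives of $R_h$ of order $k$ are $O(\delta h^{-\max(k-\nu+2,\,0)})$. Interpolating between $k=\lceil s\rceil-1$ and $k=\lceil s\rceil$ shows that its $C^s$ norm is $O(\delta h^{\nu-2-s})=O(1)$.

Use the selection probabilities $\chi/2$ and $\chi(1+R_h)/2$. For a fixed large $L$ and all small $h$, both models lie in $\mathcal M(s,\nu,L)$.

By Taylor's theorem, $R_h-R=O(\delta h^{\nu-2})$ on the support of $\chi$. Outside a set of volume $O(h)$, this improves to $O(\delta h^{\nu-1})$. The two densities of $P(V,S=1)$ are
$$G_0=\chi\pi_0/2,\qquad G_1=G_0+\chi\pi_\delta(R_h-R)/2 .$$
Therefore
$$\int\big(\sqrt{G_1}-\sqrt{G_0}\big)^2\le\int_{\chi>0}\frac{(G_1-G_0)^2}{G_0}\le C\delta^2h^{2\nu-3}=Ch^{2s+1}.$$
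Normalizing the densities changes this bound by a constant factor.

Take $h=c_0n^{-1/(2s+1)}$, with $c_0$ so small that the squared Hellinger distance is at most $1/(4n)$. The laws of the two samples then have total variation distance at most $1/2$. So every estimator errs by at least $\delta/2$, with probability at least $1/4$, in one of the two models. Here $\delta=c_0^{s+2-\nu}r_n(\nu)$. The two models share $P(X,Z)$, the graph and the noise densities, so knowing these does not help. ∎
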